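# On the largest gain from shrinkage for concave balanced loss functions in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baranchik-type estimators of the centre $\theta$ of a spherically symmetric $X\in\mathbb R^d$ are known to dominate $X$ under the concave balanced losses **(i)** $\omega\rho(\|\delta-X\|^2)+(1-\omega)\rho(\|\delta-\theta\|^2)$ and **(ii)** $\ell(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2)$. We determine, as $d\to\infty$, the largest reduction in risk $G_d$ that *any* dominating estimator can achieve at a parameter value. We assume a concentrated radial distribution and regularly varying $\rho'$ and $\ell'$, with index below $-1/2$ for $\rho'$. For loss (i), the Baranchik class is asymptotically optimal when $\omega\ge1/2$. When $\omega<1/2$, under further regularity conditions, preliminary-test estimators are optimal and $G_d$ can change order at an explicit critical weight. For $X\sim N_d(\theta,I_d)$ and $\rho(t)=\log(1+t)$, $G_d$ has order $\log d$ if $\omega<1/3$ and order $1/d$ if $\omega>1/3$, whereas Baranchik estimators never exceed order $1/d$. We obtain the constants and describe the transition window. For loss (ii), a James–Stein estimator is asymptotically optimal for every $\omega\in(0,1)$.

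## 1. Introduction

Balanced loss functions, proposed by Zellner [19], score an estimate by its distance both to the unknown parameter and to a target estimator. Let $X\in\mathbb R^d$ have density $f(\|x-\theta\|^2)$, take $X$ as the target, and let $0<\omega<1$. Two modifications of Zellner's loss are

$$\mathcal L(\theta,\delta)=\omega\,\rho(\|\delta-X\|^2)+(1-\omega)\,\rho(\|\delta-\theta\|^2) \tag{1}$$

and

$$\ell\big(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2\big), \tag{2}$$

where $\rho$ and $\ell$ are increasing and concave.

Building on work for unbalanced concave losses [7, 16], Marchand and Strawderman [17] improved on $X$ for scale mixtures of normals and completely monotone $\rho'$ and $\ell'$. Hobbad, Marchand and Ouassou [11] removed both restrictions for $d\ge4$. They use Baranchik-type estimators [3],

$$\delta_k(X)=\Big(1-\frac{k(\|X\|^2)}{\|X\|^2}\Big)X,\qquad k\ge0\text{ bounded, non-decreasing and concave}. \tag{3}$$

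With $W=\|X-\theta\|^2$, their result for loss (1) reads as follows.

**Theorem 1.1** ([11], Theorem 2.1). *Let $d\ge4$, $\rho(0)=0$ and $\rho'(0)=1$. Suppose that $W$ and $1/W$ are integrable, and put $K=\mathbb E\rho'(W)$. If $k\not\equiv0$ is twice differentiable, then $\delta_k$ dominates $X$ provided*

$$\sup k<\frac{2(1-\omega)K^2(d-2)/d}{\{\omega+(1-\omega)K\}\,\mathbb E\{\rho'(W)/W\}}.$$

Such results leave open how much can be gained, and whether (3) is the right class. Write $\Gamma(\theta,\delta)=\mathcal R(\theta,X)-\mathcal R(\theta,\delta)$ for the gain in risk, and let $\mathcal D$ be the class of all estimators with $\Gamma(\theta,\delta)\ge0$ for every $\theta$. We study

$$G_d=\sup_{\delta\in\mathcal D}\ \sup_\theta\ \Gamma(\theta,\delta),\qquad B_d=\sup_{\delta_k\in\mathcal D}\ \sup_\theta\ \Gamma(\theta,\delta_k).$$

By translation, we may take $\theta=0$ in the definition of $G_d$. If $f$ is non-increasing, $X$ is minimax under (1) [1, 14, 15], and $\mathcal D$ is then the class of minimax estimators.

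Our findings are easiest to state for $X\sim N_d(\theta,I_d)$ and $\rho(t)=\log(1+t)$, the function used in the numerical illustration of [11]. As $d\to\infty$, we have $B_d\sim(1-\omega)^2/(\omega d)$ for every $\omega$, while

$$G_d\sim\begin{cases}(1-2\omega)\log d, & 0<\omega<1/3,\\[1mm] \dfrac{(1-\omega)^3}{\omega(3\omega-1)\,d}, & 1/3<\omega<1/2,\\[3mm] \dfrac{(1-\omega)^2}{\omega\, d}, & 1/2\le\omega<1.\end{cases} \tag{4}$$

At $\omega=1/3$, $G_d=d^{-1}e^{\sqrt{\log d}}(\log d)^{O(1)}$. Below $1/3$, a minimax estimator can therefore remove a fixed proportion of the risk, and it beats every minimax Baranchik estimator by a factor of order $d\log d$. Above $1/3$, no minimax estimator of any form beats them by more than a constant factor. The value of $G_d$ in (4) is attained to first order by estimators of the form

$$\delta_{b,c}(X)=\Big(1-\frac b{\|X\|^2}\Big)X\;\mathbb I\{\|X\|^2>c\}. \tag{5}$$

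The value $1/3$ has a simple explanation. Replacing $X$ by $0$ costs about $\omega\log d$ and saves about $(1-\omega)\log(d/\|\theta\|^2)$. The data cannot distinguish $\theta=0$ from $\|\theta\|^2\approx\sqrt d$. So the replacement is safe when $\omega<(1-\omega)/2$.

Several ingredients are borrowed.

- Estimators of type (5) go back to Sclove, Morris and Radhakrishnan [18]. Giles, Giles and Ohtani [10] study pre-test and Stein-type estimators under Zellner's loss.
- Optimizing at a point under a bound on the maximum risk is a problem of Hodges and Lehmann [12] and Bickel [4]. Our lower bound on risk is in the spirit of Brown and Low [8].
- The scale $\sqrt d$ and the uniform prior on a sphere come from signal detection [13]. The same scale appears in a recent comparison of quadratic risks by Gao and You [9].

To our knowledge, $G_d$ has not been determined before for concave balanced losses, and the transition in $\omega$ is new.

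Sections 2 and 3 treat losses (1) and (2) for general classes of models, and each ends with examples. Section 4 gives explicit bounds in fixed dimension. Technical facts are collected in an Appendix.

## 2. Risk analysis for loss $\omega\rho(\|\delta-X\|^2)+(1-\omega)\rho(\|\delta-\theta\|^2)$

### 2.1. Preliminary results and definitions

Put $\bar\omega=1-\omega$, $Z=X-\theta$ and $\lambda=\|\theta\|^2$. Let $T$ be the cosine of the angle between $Z$ and $\theta$, or between $Z$ and a fixed vector if $\theta=0$. Then $T$ is independent of $W$, and

$$\|X\|^2=W+2T\sqrt{\lambda W}+\lambda,\qquad \mathbb P(|T|>t)\le2e^{-dt^2/2}. \tag{6}$$

The tail bound is Lemma 2.2 of [2].

We consider one model for each $d$, with a typical value $m=m_d\to\infty$ of $W$ and a relative spread $\eta=\eta_d>0$. Set

$$L=\log m,\qquad \tau=m\eta,\qquad Y=\eta^{-1}\log(W/m),$$

and let $p$ be the density of $Y$. Throughout, $C$ is a constant that does not depend on $d$ and may change from line to line. The conditions on the model are:

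- **M1:** $d\eta\ge1$; $\eta L^j\to0$ for every $j$; and $\mathbb P(|Y|>t)\le Ce^{-t}$ for all $t\ge0$.
- **M2:** $d\eta L^{-j}\to\infty$ for every $j$; and $\log p$ is Lipschitz with constant $CL^2$ on $[-2L^2,2L^2]$.
- **M3:** $|\log p(y)+y^2/2|\le C$ on $[-2L^2,2L^2]$.

All three hold for $N_d(\theta,I_d)$, with $m=d$ and $\tau=\sqrt{2d}$ (Section 2.3). The conditions on the fixed function $\rho$ are:

- **R1:** $\rho$ is concave and continuously differentiable, $\rho(0)=0$, $\rho'(0)=1$, and $\rho'>0$ is regularly varying at infinity with index $-\alpha<-1/2$.
- **R2:** there is a $\kappa\in[0,1]$ such that $\rho(\tau L^j)/\rho(m)\to\kappa$ for every integer $j$.

We assume **M1** and **R1** throughout Section 2. Then $\rho$ is regularly varying with index $\beta=\max(1-\alpha,0)<1/2$ (Lemma 6.1). Also $\rho(t)\le t$, $t\rho'(t)\le\rho(t)$, and $\mathcal R(\theta,X)\sim\bar\omega\rho(m)$. Define

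$$b=\frac{\bar\omega}{\omega}\,m\rho'(m),\qquad S=\frac{\omega b^2}m=\frac{\bar\omega^2}{\omega}\,m\rho'(m)^2 .$$

Limits are taken as $d\to\infty$. Error terms are uniform in $\theta$, in the estimator, and in $\omega$ over compact subsets of $(0,1)$. A quantity is *negligible* if it is $O(m^{-N})$ for every $N$. By **R1**, $S\to0$ but $S$ exceeds a fixed power of $1/m$, so negligible terms are $o(S)$.

The event $\mathcal E=\{|Y|\le L^2,\ T^2\le2L^2/d\}$ has a complement of negligible probability. On $\mathcal E$,

$$W=m\{1+O(\eta L^2)\},\qquad T^2\le2\eta L^2,\qquad \|X\|^2=(m+\lambda)\{1+o(1/L)\}. \tag{7}$$

The pointwise gain $g=\bar\omega\rho(W)-\mathcal L(\theta,\delta(X))$ is at most $W$. The Cauchy–Schwarz inequality and Lemma 6.2 therefore give

$$\Gamma(\theta,\delta)\le\mathbb E_\theta(g\,\mathbb I_{\mathcal E})+o(S). \tag{8}$$

Call $u=\|\delta(X)-X\|$ the *step*. By the triangle inequality $g\le H(W,u)$, where

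$$H(w,u)=\bar\omega\big\{\rho(w)-\rho\big((\sqrt w-u)^2\big)\big\}-\omega\rho(u^2).$$

The first lemma shows that short steps gain little and that steps of intermediate length lose.

**Lemma 2.1.** *There is an $\epsilon\in(0,1/4]$ such that, for large $d$ and uniformly over $|\log(w/m)|\le\eta L^2$:*

**(a)** *$H(w,u)\le\{1+o(1)\}S$ for $0\le u\le\epsilon\sqrt m$;*

**(b)** *$H(w,u)\le-u\rho(m)/\sqrt m$ for $1\le u\le\epsilon\sqrt m$;*

**(c)** *$\sup_uH(w,u)\le\{1+o(1)\}S$ if $\omega\ge1/2$, and $\sup_uH(w,u)\le\{1-2\omega+o(1)\}\rho(m)$ if $\omega<1/2$.*

**Proof.** For $u\le\sqrt w/2$, concavity and regular variation give, with $C_1=3\cdot4^\alpha$,

$$\rho(w)-\rho\big((\sqrt w-u)^2\big)\le2u\sqrt w\,\rho'\big((\sqrt w-u)^2\big)\le C_1u\sqrt m\,\rho'(m). \tag{9}$$

Choose $\epsilon\le1/4$ with $\omega\epsilon^{2\beta-1}\ge C_1+2$. The function $u/\rho(u^2)$ is regularly varying with positive index $1-2\beta$. By Lemma 6.1(c),

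$$\rho(u^2)\ge\{1-o(1)\}\,\epsilon^{2\beta-1}u\rho(m)/\sqrt m\qquad\text{for }1\le u\le\epsilon\sqrt m .$$

Together with (9) and $m\rho'(m)\le\rho(m)$, this proves (b).

For $u\le1$ we have $\rho(u^2)\ge\rho(1)u^2$. By (9), $H>0$ then forces $u\le C\sqrt m\rho'(m)$, which tends to $0$. For such $u$, the first inequality in (9) yields

$$H\le\{2+o(1)\}\bar\omega u\sqrt m\rho'(m)-\{1-o(1)\}\omega u^2\le\{1+o(1)\}S.$$

This proves (a).

For (c), note that $H(w,u)\le H(w,\sqrt w)$ when $u\ge\sqrt w$, so we may assume $v=\sqrt w-u\ge0$. With $\phi(u)=\rho(u^2)$,

$$H=\bar\omega\phi(u+v)-\bar\omega\phi(v)-\omega\phi(u).$$

Let $\omega\ge1/2$. If $u>v$, exchanging $u$ and $v$ does not decrease $H$. In view of (a), it thus suffices to treat $x=u/\sqrt w\in[\epsilon/2,1/2]$. There

$$H/\rho(w)\le\omega\{1-(1-x)^{2\beta}-x^{2\beta}\}+o(1),$$

which is negative for large $d$ because $2\beta<1$.

If $\omega<1/2$, write

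$$H=\omega\{\phi(u+v)-\phi(u)-\phi(v)\}+(1-2\omega)\{\phi(u+v)-\phi(v)\}.$$

The first bracket is at most $o(1)$ by the case $\omega=1/2$. The second is at most $\rho(w)\sim\rho(m)$. ∎

**Lemma 2.2.** *The James–Stein estimator $\delta_{b,0}$ satisfies $\Gamma(\theta,\delta_{b,0})\ge\{1-o(1)\}\,Sm/(m+\lambda)$.*

**Proof.** As in [7, 11], we bound $\rho$ by its tangents at $0$ and at $W$:

$$g\ge2\bar\omega b\rho'(W)\frac{Z^\top X}{\|X\|^2}-\{\omega+\bar\omega\rho'(W)\}\frac{b^2}{\|X\|^2}.$$

Conditioning on $W$ and using Lemma 6.3 gives, for any $b>0$ and $d\ge4$,

$$\Gamma(\theta,\delta_{b,0})\ge\mathbb E\left[\frac{2\bar\omega b\,\frac{d-2}d\,W\rho'(W)-\frac{d-2}{d-3}\,b^2\{\omega+\bar\omega\rho'(W)\}}{W+\lambda}\right]. \tag{10}$$

For our choice of $b$, the numerator divided by $\omega b^2=Sm$ tends to $1$ in mean square, by Lemma 6.2. Moreover,

$$\Big|\frac{m+\lambda}{W+\lambda}-1\Big|\le\Big|\frac mW-1\Big|, \tag{11}$$

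and the right side tends to $0$ in mean square. The result follows. ∎

Next we measure the effect of the preliminary test.

**Lemma 2.3.** *Let $c=me^{\eta y_0}$ with $|y_0|\le L^2$, and let $A=\{\|X\|^2\le c\}$. For large $d$, $\Gamma(\theta,\delta_{b,c})>0$ whenever $\lambda>\tau L^3$. For $\lambda\le\tau L^3$,*

$$\Gamma(\theta,\delta_{b,c})\ge\{1-o(1)\}S+\mathbb P_\theta(A\cap\mathcal E)\Big\{(1-2\omega)\rho(m)-\bar\omega\rho(\lambda)-o\Big(\frac{m\rho'(m)}L\Big)\Big\}. \tag{12}$$

**Proof.** We have

$$\Gamma(\theta,\delta_{b,c})=\Gamma(\theta,\delta_{b,0})+\mathbb E_\theta\big[\mathbb I_A\{\mathcal L(\theta,\delta_{b,0})-\mathcal L(\theta,0)\}\big]. \tag{13}$$

On $A$, $\mathcal L(\theta,0)\le2m+\lambda$. Hence, for $\lambda\le16m$, the event $A\cap\mathcal E^c$ costs at most a negligible amount. We apply Lemma 2.2 in three ranges.

*Case $\lambda\le\tau L^3$.* On $\mathcal E$, the step $b/\|X\|$ of $\delta_{b,0}$ tends to $0$. By (7), both $\|X\|^2$ and $\|\delta_{b,0}-\theta\|^2$ equal $m\{1+o(1/L)\}$. The values of $\rho$ at these points are $\rho(m)+o(m\rho'(m)/L)$. Since $\mathcal L(\theta,\delta_{b,0})\ge\bar\omega\rho(\|\delta_{b,0}-\theta\|^2)$, we obtain (12).

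*Case $\tau L^3<\lambda\le16m$.* On $\mathcal E$, (6) gives

$$\|X\|^2\ge W(1-2T^2)+\lambda/2\ge m-5\tau L^2+\tau L^3/2>c.$$

So $A\cap\mathcal E$ is empty and the gain is positive.

*Case $\lambda>16m$.* Here $A$ implies $W\ge\lambda/4$, so $\mathbb P_\theta(A)\le C(\lambda/4m)^{-1/\eta}$ by **M1**. Therefore

$$(2m+\lambda)\,\mathbb P_\theta(A)\le Cm\,4^{-1/\eta}\,\frac m{m+\lambda}.$$

The factor $m4^{-1/\eta}$ is negligible, so the gain is again positive. ∎

The last lemma says that small values of $\theta$ can be neither detected nor located. Put $Y_X=\eta^{-1}\log(\|X\|^2/m)$. Let $Q_\lambda$ be the joint law of $(\theta,X)$ when $\theta$ is uniform on the sphere $\|\theta\|^2=\lambda$.

**Lemma 2.4.** *Assume also **M2**.*

**(a)** *If $\lambda\le\tau L^3$, then $Y_X=Y+\lambda/\tau+o(L^{-3})$ on $\mathcal E$.*

**(b)** *Let $0<\lambda\le\tau L$, let $J$ be a Borel set, and let $\psi(y)$ be the proportion of the sphere $\|x\|^2=me^{\eta y}$ that lies in $J$. Then*

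$$Q_\lambda(\{X\in J\}\cap\mathcal E)\ge\{1-o(1)\}\int_{|y|\le L^2/2}\psi(y)\,p(y-\lambda/\tau)\,dy.$$

**(c)** *Let $0<\lambda\le\tau L$. For every estimator $\delta$, the probability $Q_\lambda\big(\{\|\delta(X)-\theta\|^2<\lambda(1-L^{-2})\}\cap\mathcal E\big)$ is negligible.*

**Proof.** (a) By (6),

$$Y_X=Y+\eta^{-1}\log\big(1+2T\sqrt{\lambda/W}+\lambda/W\big). \tag{14}$$

On $\mathcal E$, expanding the logarithm gives

$$Y_X-Y=\lambda/\tau+O\big(L^{5/2}(d\eta)^{-1/2}+\eta L^6\big).$$

The remainder is $o(L^{-3})$ by **M1** and **M2**.

(b) Under $Q_\lambda$, rotation invariance makes $X/\|X\|$ uniform and independent of $(W,T)$. The probability in question is thus $\mathbb E\{\psi(Y_X)\mathbb I_{\mathcal E}\}$.

Fix $T$ with $T^2\le2L^2/d$. On $[-L^2,L^2]$, the map $Y\mapsto Y_X$ in (14) has derivative $1+o(1)$. By (a), its image contains $[-L^2/2,L^2/2]$. By (a) and **M2**, $p(Y)=\{1+o(1)\}p(Y_X-\lambda/\tau)$. Change variables and integrate over $T$.

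(c) The function $f(w)$ is proportional to $w^{-d/2}p(\eta^{-1}\log(w/m))$. On $\mathcal E$, part (a) and **M2** give

$$\log\frac{f(\|X-\theta\|^2)}{f(\|X\|^2)}=\frac{d\eta}2(Y_X-Y)+\log\frac{p(Y)}{p(Y_X)}\le C(d\eta L+L^4)=o(d/L^2).$$

Hence, on $\mathcal E$, $Q_\lambda$ is at most $e^{o(d/L^2)}$ times a law under which $X$ and $\theta$ are independent and $\theta$ is still uniform.

For a fixed vector $v$, the inequality $\|v-\theta\|^2<\lambda(1-L^{-2})$ requires $v\ne0$ and a cosine between $v$ and $\theta$ larger than $1/L$. By (6), this has probability at most $2e^{-d/(2L^2)}$. Since $d\ge1/\eta$ exceeds every power of $L$, the claim follows. ∎

### 2.2. The largest attainable gain

When **R2** holds, define the *critical weight*

$$\omega_c=\frac{1-\kappa}{2-\kappa}\in[0,1/2].$$

**Theorem 2.1.** *Assume **M1** and **R1**, and fix $\omega\in(0,1)$. Under loss (1), as $d\to\infty$:*

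**(a)** *$B_d\sim S$.*

**(b)** *If $\omega\ge1/2$, then $G_d\sim S$.*

**(c)** *If **R2** holds and $\omega<\omega_c$, then $G_d\sim(1-2\omega)\rho(m)$.*

**(d)** *If **R2** and **M2** hold and $\omega_c<\omega<1/2$, then*

$$G_d\sim\frac{(1-\omega)\kappa}{(1-\omega)\kappa-(1-2\omega)}\;S .$$

*In each case, the value is attained to first order at $\theta=0$ by dominating estimators of the form (5), with $c=0$ in (a) and (b).*

**Proof.** By Lemma 2.2, $\delta_{b,0}$ dominates $X$ for large $d$, and $G_d\ge B_d\ge\{1-o(1)\}S$.

**(a)** Let $\delta_k\in\mathcal D$. Its step at $\|X\|^2=t$ is $u(t)=k(t)/\sqrt t$. This function is continuous and tends to $0$ at infinity. Moreover, $u(t)\sqrt t$ is non-decreasing and $u(t)/\sqrt t$ is non-increasing.

Suppose that $u(t_0)>\epsilon\sqrt m$ for some $t_0\ge m/2$. Then $u(t_1)=\epsilon\sqrt m/2$ for some $t_1\ge4t_0\ge2m$. Take $\lambda=t_1-m$. On $\mathcal E$ we have $\|X\|^2\sim t_1$ by (7), so the step is $\{1+o(1)\}\epsilon\sqrt m/2$. Lemma 2.1(b) and (8) now give $\Gamma(\theta,\delta_k)<0$, a contradiction.

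Thus $u(t)\le\epsilon\sqrt m$ for all $t\ge m/2$. Since $\|X\|^2\ge m/2$ on $\mathcal E$ for every $\theta$, Lemma 2.1(a) and (8) give $\Gamma(\theta,\delta_k)\le\{1+o(1)\}S$.

**(b)** This follows from Lemma 2.1(c) and (8).

For the remaining parts, set

$$D=\bar\omega\kappa-(1-2\omega)=(2-\kappa)(\omega-\omega_c).$$

By **R2**, the last bracket in (12) is at least $-\{D+o(1)\}\rho(m)$ for all $\lambda\le\tau L^3$.

**(c)** The upper bound follows from Lemma 2.1(c) and (8). For the lower bound, take $y_0=L^2$ in Lemma 2.3. Since $D<0$, the estimator $\delta_{b,c}$ dominates $X$. At $\theta=0$ we have $\mathbb P_0(A\cap\mathcal E)\to1$, and (12) gives a gain of at least $\{1-2\omega-o(1)\}\rho(m)$.

**(d)** Now $D>0$, and we must show that $G_d\sim\{1+(1-2\omega)/D\}S$.

*Construction.* Fix $\zeta\in(0,1)$ and choose $y_0$ so that

$$\mathbb P(Y\le y_0)=q:=\frac{\zeta S}{D\rho(m)}.$$

Since $q\to0$ and $q$ exceeds a fixed power of $1/m$, **M1** gives $|y_0|\le L^2$ for large $d$. For $\lambda\le\tau L^3$, Lemma 2.4(a) and **M2** give

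$$\mathbb P_\theta(A\cap\mathcal E)\le\mathbb P(-L^2\le Y\le y_0+L^{-3})\le e^{C/L}q.$$

By (12), $\Gamma(\theta,\delta_{b,c})\ge\{1-\zeta-o(1)\}S>0$ in this range. With the first assertion of Lemma 2.3, this shows that $\delta_{b,c}$ dominates $X$.

At $\theta=0$, $\mathbb P_0(A\cap\mathcal E)\sim q$. The gain there is at least $\{1+\zeta(1-2\omega)/D-o(1)\}S$. Now let $\zeta\uparrow1$.

*Bound for all estimators.* Since $\omega_c<1/2$, we have $\kappa>0$. As $\tau/m\to0$, this forces $\beta=0$, and so $\rho(\epsilon^2m)\sim\rho(m)$.

Let $\delta\in\mathcal D$, let $J=\{x:\|\delta(x)-x\|>\epsilon\sqrt m\}$, and take $\lambda=\tau L^{-3}$. On $\mathcal E\cap\{X\notin J\}$, Lemma 2.1(a) gives $g\le\{1+o(1)\}S$. On $\mathcal E\cap\{X\in J\}$, outside the event of Lemma 2.4(c),

$$g\le\bar\omega\rho(W)-\omega\rho(\epsilon^2m)-\bar\omega\rho(\tau L^{-4})=-\{D+o(1)\}\rho(m).$$

On the event of Lemma 2.4(c), $g\le W\le2m$, so its contribution is at most negligible. Averaging $\Gamma(\theta,\delta)\ge0$ over the sphere and using (8), we obtain

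$$Q_\lambda(\{X\in J\}\cap\mathcal E)\le\{1+o(1)\}\frac S{D\rho(m)}. \tag{15}$$

By **M2**, $p(y-L^{-3})\ge e^{-C/L}p(y)$ for $|y|\le L^2/2$. By **M1**, $\mathbb P(|Y|>L^2/2)$ is negligible. Lemma 2.4(b) therefore shows that $\mathbb P_0(X\in J)$ also satisfies the bound (15). Finally, Lemma 2.1(a), (c) and (8) give

$$\Gamma(0,\delta)\le\{1+o(1)\}S+\{1-2\omega+o(1)\}\rho(m)\,\mathbb P_0(X\in J)\le\Big\{1+\frac{1-2\omega}D+o(1)\Big\}S.$$

This completes the proof. ∎

**Remark 2.1.** The large gain in (c) is not confined to one point. By (6), $\|X\|^2\le W(1+T^2)+2\lambda$. For $\lambda\le\tau$, this is at most $m+C\tau L<c$ with probability tending to one. By (12), the estimator used in (c) gains at least $\{|D|-o(1)\}\rho(m)$ on the whole ball $\|\theta\|^2\le\tau$.

For the logarithmic loss we can also pass through the transition. The squared norm at which replacing $X$ by $0$ breaks even is $\lambda_*=m^{(1-2\omega)/(1-\omega)}$.

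**Theorem 2.2.** *Assume **M1**–**M3** and let $\rho(t)=\log(1+t)$. Put $\mu=\lambda_*/\tau$. Then, uniformly for $\omega$ in compact subsets of $(0,1/2)$,*

$$\log G_d=-\tfrac12\big(\sqrt{2L}-\mu\big)_+^2+O(\log L).$$

**Proof.** Here $S$ has order $1/m$, and $\lambda_*$ exceeds a fixed positive power of $m$.

*Construction.* Put

$$\mu_0=\min(\mu,\sqrt{2L}),\qquad z=\sqrt{2L+4\log L},\qquad y_0=\mu_0-z .$$

The last bracket in (12) equals $\bar\omega\log\{\lambda_*/(1+\lambda)\}-o(1/L)$. It is non-negative for $\lambda\le\lambda_*(1-1/L)$, and at least $-2L$ for all $\lambda\le\tau L^3$.

If $\lambda_*(1-1/L)<\lambda\le\tau L^3$, then $\lambda/\tau\ge\mu_0-\sqrt{2/L}$. Lemma 2.4(a) and **M3** give

$$\mathbb P_\theta(A\cap\mathcal E)\le\mathbb P\big(-L^2\le Y\le-z+2/\sqrt L\big)\le Ce^{-z^2/2}=\frac C{mL^2}.$$

The second term in (12) is thus at least $-o(S)$, and $\delta_{b,c}$ dominates $X$.

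At $\theta=0$, **M3** gives

$$\mathbb P_0(A\cap\mathcal E)\ge\tfrac12\,\mathbb P(y_0-1/z\le Y\le y_0)\ge\frac{e^{-y_0^2/2}}{Cz}.$$

Since $y_0^2=(\sqrt{2L}-\mu_0)^2+O(\log L)$, (12) yields the required lower bound on $G_d$.

*Bound for all estimators.* If $\mu\ge\sqrt{2L}$, it suffices to note that $G_d\le\mathcal R(0,X)=O(L)$. So let $\mu<\sqrt{2L}$ and $\delta\in\mathcal D$, and put

$$J=\{x:\|\delta(x)-x\|>(1-1/L)\sqrt m\}.$$

For $\epsilon\sqrt m\le u\le(1-1/L)\sqrt m$, we have $\sqrt W-u\ge\sqrt m/(2L)$ on $\mathcal E$. Then $H(W,u)\le O(\log L)-\omega L<0$. Together with Lemma 2.1(a), this gives $g\le2S$ on $\mathcal E\cap\{X\notin J\}$.

Take $\lambda=\lambda_*e^{5/L}$, so that $\mu_1:=\lambda/\tau=\mu+O(L^{-1/2})$. On $\mathcal E\cap\{X\in J\}$, outside the event of Lemma 2.4(c),

$$g\le\bar\omega L-\omega(L-3/L)-\bar\omega\log\lambda+o(1/L)=\frac{3\omega-5\bar\omega+o(1)}L\le-\frac1{2L}.$$

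Averaging over the sphere as before gives $Q_\lambda(\{X\in J\}\cap\mathcal E)\le CL/m$. By Lemma 2.4(b) and **M3**,

$$\int_{|y|\le L^2/2}\psi(y)\,e^{-(y-\mu_1)^2/2}\,dy\le\frac{CL}m. \tag{16}$$

Let $y_1=\mu-\sqrt{2L}<0$. For $y\ge y_1$,

$$\frac{e^{-y^2/2}}{e^{-(y-\mu_1)^2/2}}\le e^{\{(\mu_1-y_1)^2-y_1^2\}/2}\le Cm\,e^{-y_1^2/2}.$$

Split $\mathbb P_0(X\in J)=\int\psi p$ at $y_1$. Using **M1**, **M3** and (16), we find $\mathbb P_0(X\in J)\le CLe^{-y_1^2/2}$. Since $g\le2L$ on $\mathcal E$ and $e^{-y_1^2/2}\ge1/m$, it follows from (8) that $\Gamma(0,\delta)\le CL^2e^{-y_1^2/2}$. ∎

### 2.3. Examples and discussion

#### 2.3.1. Choices of $\rho$

Suppose that $\log\tau/\log m\to\gamma$. The following choices, all taken from [11] up to normalization, satisfy **R1** and **R2**.

| $\rho(t)$ | $\kappa$ | $\omega_c$ |
|---|---|---|
| $\{(1+t)^\beta-1\}/\beta$, $0<\beta<1/2$ | $0$ | $1/2$ |
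| $\log(1+t)$ | $\gamma_+$ | $(1-\gamma_+)/(2-\gamma_+)$ |
| $t/(1+t)$ or $\arctan t$, when $\gamma>0$ | $1$ | $0$ |

For the bounded losses in the last row, and under **M2**, $G_d/B_d\to\max\{1,(1-\omega)/\omega\}$.

By Lemma 6.2, the cut-off point in Theorem 1.1 is asymptotic to $2b$. That theorem therefore already contains an asymptotically best dominating Baranchik estimator. Theorem 2.1(a) shows that no enlargement of the cut-off point can raise $B_d$ to first order.

#### 2.3.2. Kotz type and normal distributions

Let $f(t)\propto t^{s\nu-d/2}e^{-rt^s}$, so that $rW^s\sim\text{Gamma}(\nu,1)$. Take $m=(\nu/r)^{1/s}$ and $\eta=1/(s\sqrt\nu)$. Then

$$p(y)=c_\nu\exp\big\{-\nu\big(e^{y/\sqrt\nu}-1-y/\sqrt\nu\big)\big\},\qquad c_\nu\to(2\pi)^{-1/2}\ \text{ as }\nu\to\infty.$$

Suppose that $s$ is fixed, $\nu$ has order $d$, $m\to\infty$ and $\log m=O(\log d)$. The concave function $\log p$ has slope at least $1$ in absolute value for $|y|\ge2$, which gives **M1**. Taylor's formula gives **M2** and **M3**.

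For fixed $r$ we have $\gamma=1-s/2$. The logarithmic loss then has critical weight

$$\omega_c=\min\Big\{\frac s{s+2},\ \frac12\Big\}.$$

The model $N_d(\theta,I_d)$ has $s=1$, $r=1/2$ and $\nu=d/2$. Theorem 2.1 gives (4), and Theorem 2.2 becomes

$$\log G_d=-\Big(\sqrt{\log d}-\tfrac12\,d^{\frac{1-3\omega}{2(1-\omega)}}\Big)_+^2+O(\log\log d).$$

This yields the value at $\omega=1/3$ quoted in the Introduction. It also locates the transition: for fixed $x>0$,

$$\omega=\frac13-\frac{2\log\log d+4\log(2x)}{9\log d}\quad\Longrightarrow\quad G_d=d^{-(1-x)_+^2+o(1)}.$$

If instead $X$ is the mean of $n\sim d^{\xi}$ observations from $N_d(\theta,I_d)$, with $0\le\xi\le1/2$, then $\omega_c=1/(3-2\xi)$.

#### 2.3.3. Uniform distribution on a ball

For the ball of radius $\sqrt d$, take $m=d$ and $\eta=2/d$. Then $-Y$ is standard exponential, so **M1** holds, with $\tau=2$. Condition **M2** fails, but it is not needed for the logarithmic loss because $\kappa=0$. We obtain $G_d\sim(1-2\omega)\log d$ for every $\omega<1/2$, and $G_d\sim(1-\omega)^2/(\omega d)$ for $\omega\ge1/2$. The sharper concentration of $W$ moves the critical weight from $1/3$ to $1/2$.

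## 3. Risk analysis for loss $\ell(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2)$

### 3.1. The largest attainable gain

In this section, $\Gamma$, $G_d$ and $B_d$ refer to loss (2). We assume:

- **R3:** $\ell$ is concave and continuously differentiable on $(0,\infty)$, $\ell(0+)=\ell(0)=0$, and $\ell'>0$ is regularly varying at infinity.

**Theorem 3.1.** *Assume **M1** and **R3**, and fix $\omega\in(0,1)$. Then*

$$G_d\sim B_d\sim\ell(\bar\omega m)-\ell(\omega\bar\omega m).$$

*This value is attained to first order at $\theta=0$ by $\delta^*(X)=(1-\bar\omega m/\|X\|^2)X$.*

**Proof.** The argument of $\ell$ in (2) equals

$$\omega\bar\omega W+\|\delta-\omega X-\bar\omega\theta\|^2. \tag{17}$$

Hence every estimator gains at most $\mathbb E\Lambda(W)$, where

$$\Lambda(w)=\ell(\bar\omega w)-\ell(\omega\bar\omega w)=w\int_{\omega\bar\omega}^{\bar\omega}\ell'(xw)\,dx.$$

Since $t\ell'(t)\le\ell(t)$, Lemma 6.2 applies to $\ell'$ and to this integral. It gives $\mathbb E\Lambda(W)\sim\Lambda(m)$, which has order $m\ell'(m)$.

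For $\delta^*$ and $\theta=0$, the second term in (17) is $\bar\omega^2(W-m)^2/W$. By concavity and Lemma 6.2,

$$\mathbb E\Lambda(W)-\Gamma(0,\delta^*)\le\mathbb E\{\ell'(\omega\bar\omega W)(W-m)^2/W\}=o(m\ell'(m)).$$

It remains to check dominance, which we do as in [11, 17]. For $\delta^*$, the argument of $\ell$ is $\bar\omega W+\bar\omega^2(m^2-2mZ^\top X)/\|X\|^2$. The tangent bound at $\bar\omega W$ and Lemma 6.3 give

$$\Gamma(\theta,\delta^*)\ge\bar\omega^2m^2\,\mathbb E\left[\frac{\ell'(\bar\omega W)}{W+\lambda}\Big\{\frac{2(d-2)}d\,\frac Wm-\frac{d-2}{d-3}\Big\}\right].$$

By Lemma 6.2 and (11), the right side equals $\{1+o(1)\}\bar\omega^2m^2\ell'(\bar\omega m)/(m+\lambda)$, which is positive for large $d$. ∎

### 3.2. Examples and discussion

For $\ell(t)=t^q$ with $0<q\le1$, the largest relative gain tends to $1-\omega^q$. This includes Zellner's original loss. For $\ell(t)=\log(1+t)$, $G_d\to\log(1/\omega)$. Thus the same logarithmic function produces a transition in form (1) and none in form (2).

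## 4. Numerical illustration

Both examples use loss (1) with $\rho(t)=\log(1+t)$.

### 4.1. A ceiling for the example of Hobbad, Marchand and Ouassou

Section 4.3 of [11] takes $d=6$, $\omega=1/2$ and $W\sim\text{Gamma}(4,1)$. It reports a risk of $0.76606$ for $X$ and a gain of $10.43\%$ for a James–Stein estimator. Since $(1+u^2)(1+v^2)\ge(u+v)^2$, every estimator has loss at least $\frac12\log W$. Its risk is therefore at least $\frac12\mathbb E\log W\approx0.62806$. No estimator gains more than $18.1\%$ in that example.

### 4.2. An explicit estimator below the critical weight

**Proposition 4.1.** *Let $X\sim N_{1000}(\theta,I)$ and $\omega=1/10$. The estimator $\delta_{9,1120}$ is minimax, and it reduces the risk of $X$ at $\theta=0$ by more than $84\%$. Every estimator covered by Theorem 1.1 reduces the risk by less than $0.4\%$ at every $\theta$.*

**Proof.** We use the bound $\mathbb P_\theta(\|X\|^2\le d+\lambda-t)\le e^{-t^2/\{4(d+2\lambda)\}}$ for $t>0$ ([6], Lemma 8.1). It shows that $F=\{W<820\}\cup\{\|X\|^2<324\}$ has probability below $3.1\times10^{-4}$ for every $\theta$. By Jensen's inequality, $\mathcal R(\theta,X)\ge0.9\log998>6.2$.

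*Dominance.* With $b=9$, the numerator in (10) exceeds $8-90/W$. We have $\mathbb E(W+\lambda)^{-1}\ge(1000+\lambda)^{-1}$ and $(1000+\lambda)/(W+\lambda)\le1+1000/W$. It follows that

$$\Gamma(\theta,\delta_{9,0})\ge\frac7{1000+\lambda}.$$

We now apply (13), with $A=\{\|X\|^2\le1120\}$.

If $\lambda\le360$, then $\mathcal L(\theta,0)\le0.1\log1121+0.9\log361<6.003$ on $A$. Off $F$,

$$\mathcal L(\theta,\delta_{9,0})\ge0.9\log\{1+(\sqrt{820}-1/2)^2\}>6.007.$$

The test thus costs at most $6.003\,\mathbb P_\theta(F)<0.002$, which is less than $7/1360$.

If $\lambda>360$, the test costs at most $\log(1121+\lambda)\,e^{-(\lambda-120)/29}<3/(1000+\lambda)$. Hence $\delta_{9,1120}$ dominates $X$.

*Gain at the origin.* At $\theta=0$, the loss is at most $\{0.1+0.9\,\mathbb I(W>1120)\}\log(1+W)$. Chernoff's bound gives $\mathbb P(W>1120)\le e^{-500(0.12-\log1.12)}<0.036$. Therefore

$$\mathbb E\{\mathbb I(W>1120)\log(1+W)\}\le0.036\log1121+\sqrt{2000}/1121<0.3.$$

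The ratio of the two risks is at most $1/9+0.3/\log998<0.16$.

*The estimators of Theorem 1.1.* The covariance inequality gives $\mathbb E\{\rho'(W)/W\}\ge K\,\mathbb E(1/W)\ge K^2$, so $\sup k<2\bar\omega/\omega=18$. Off $F$, the step is then at most $1$. The first inequality in (9) gives $g\le0.0675u-0.069u^2<0.017$. The contribution of $F$ is at most

$$0.9\big\{\mathbb P_\theta(F)\log1001+\sqrt{2000\,\mathbb P_\theta(F)}\big/1001\big\}<0.003.$$

The gain is thus below $0.02$, which is less than $0.4\%$ of the risk. ∎

## 5. Concluding remarks

Under the stated conditions, we have found to first order how far the dominance findings of [11, 17] can be improved in high dimensions. The largest gain cannot be improved for loss (2), or for loss (1) with $\omega\ge1/2$. For loss (1) with $\omega<1/2$, a preliminary test improves it by an explicit factor above the critical weight, and by an unbounded factor below it. The critical weight depends on the model through the spread of $\|X-\theta\|^2$.

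Theorems 2.1, 2.2 and 3.1 are asymptotic in $d$. They do not cover the reflected normal loss, or Student models with fixed degrees of freedom. For loss (1), they also exclude functions $\rho$ with index $\beta\ge1/2$. The case $\omega=\omega_c<1/2$ is treated only for the logarithmic loss. We make no claim of admissibility for the estimators (5).

## 6. Appendix

The first lemma collects standard facts from Sections 1.5 and 1.6 of [5].

**Lemma 6.1.** *Let $h$ be positive, continuous and regularly varying at infinity with index $a$.*

**(a)** *$h(xt)/h(t)\to x^a$ as $t\to\infty$, uniformly for $x$ in compact subsets of $(0,\infty)$.*

**(b)** *For $j>|a|$, there is a $t_0$ such that $h(t)/h(t')\le2(t'/t)^j$ whenever $t_0\le t\le t'$.*

**(c)** *If $a>0$, then $\sup_{1\le t\le x}h(t)\sim h(x)$ as $x\to\infty$.*

**(d)** *If $h$ is integrable near $0$, then $\int_0^th$ is regularly varying with index $\max(a+1,0)$.*

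**Lemma 6.2.** *Assume **M1**. Let $h>0$ be continuous, non-increasing and regularly varying at infinity, with $th(t)$ bounded near $0$. Then $W/m$, $m/W$ and $h(W)/h(m)$ converge to $1$ in $q$-th mean for every $q\ge1$.*

**Proof.** By **M1**, $W/m=e^{\eta Y}\to1$ in probability, and $\mathbb Ee^{q\eta|Y|}$ is eventually bounded for every $q$. By Lemma 6.1(a), $h(W)/h(m)\to1$ in probability.

Take $j\ge1$ and $t_0$ as in Lemma 6.1(b). For $t<t_0$, we have $h(t)\le C/t$ and $1/h(m)\le Cm^j$. For $t\ge m$, we have $h(t)\le h(m)$. Hence $h(t)/h(m)\le C\{1+(m/t)^j\}$ for all $t>0$. This gives the required uniform integrability. ∎

**Lemma 6.3.** *For $d\ge4$,*

$$\mathbb E_\theta\Big(\frac{Z^\top X}{\|X\|^2}\,\Big|\,W\Big)\ge\frac{d-2}d\,\frac W{W+\lambda},\qquad \mathbb E_\theta\Big(\frac1{\|X\|^2}\,\Big|\,W\Big)\le\frac{d-2}{d-3}\,\frac1{W+\lambda}.$$

**Proof.** By the divergence theorem, the first expectation is $(d-2)W/d$ times the average of $\|x\|^{-2}$ over the ball of radius $\sqrt W$ centred at $\theta$. The average of $\|x\|^2$ over this ball is at most $W+\lambda$, so Jensen's inequality gives the first bound.

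For the second, write $\|X\|^2=(W+\lambda)(1+vT)$, where $v=2\sqrt{\lambda W}/(W+\lambda)\le1$. Since $T$ is symmetric and $1-T^2\sim\text{Beta}(\frac{d-1}2,\frac12)$,

$$\mathbb E\frac1{1+vT}=\mathbb E\frac1{1-v^2T^2}\le\mathbb E\frac1{1-T^2}=\frac{d-2}{d-3}.$$

This gives the second bound. ∎
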